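# Incremental Extractive Opinion Summarization Without an Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid-based opinion summarization selects the $k$ review sentences whose representations lie closest to the mean of all representations. When reviews arrive one at a time, the CoverSumm algorithm maintains this summary with a small reservoir, which it refills from a cover tree holding every sentence. We ask how large the reservoir must be if it is never refilled. For $n$ independent samples from a regular density in $\mathbb R^D$, the answer is $\Theta(\sqrt n)$ when $D=1$ and $\Theta(\log\log n)$ when $D=2$, and it is bounded when $D\ge3$. In the last case the index is unnecessary: always discarding the sentence farthest from the centroid gives the exact summary at every step of an infinite stream, with probability $1-\delta$, using an optimal $\Theta(k+\log(1/\delta))$ slots. For embeddings with isotropic noise, our guarantee is independent of $D$. In the plane we find the leading constant for every regular density. A standard Gaussian stream needs $(1+o(1))\log_5\log n$ slots if its mean is known, and $(1+o(1))\log_2\log n$ if it is not.

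## 1 Introduction

An extractive opinion summary describes a product by quoting a few sentences from its reviews. CentroidRank (Radev et al., 2004) quotes the sentences nearest to the centroid of the review set. Each new review moves the centroid, so a sentence passed over today may belong in a later summary. An incremental system must therefore decide which sentences to keep.

Chowdhury et al. (2024) keep all of them. Their algorithm, CoverSumm, answers most updates from a reservoir of sentences near the centroid. When the reservoir fills up or the centroid drifts, it searches a cover tree over the whole review set. Their analysis states bounds of $O(k)$ on the reservoir size and $O(D\log n)$ on the number of searches. It does not consider whether the searches, or the tree, are needed.

The closest classical result suggests that they are. Finding the median of a randomly ordered stream in one pass requires storing $\Theta(\sqrt n)$ items (Munro & Paterson, 1980). For centroids, however, the dimension matters. After time $t$, the centroid moves within a region of radius about $t^{-1/2}$, and this region contains about $t^{1-D/2}$ sentences. The count grows on the line, stays constant in the plane, and vanishes in higher dimensions.

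In this paper, we determine the smallest reservoir that never needs refilling. Our contributions are:

- We show that, above dimension two, a simple eviction rule is exact at all times with high probability. It needs no index, and its memory and update time do not grow with the stream (Propositions 3 and 4).
- We prove matching upper and lower bounds in every dimension, with the exact leading constant in the plane (Proposition 5).
- We show that not knowing the mean of a planar Gaussian stream multiplies the required memory by $\log_2 5$ (Proposition 6).
- For algorithms that may never err, we reduce the expected number of searches to $O(1)$ above dimension two. On the line, we prove that capacity $m$ forces $\Omega(n/m^2)$ searches (Proposition 7).

## 2 Preliminaries & Background

We first define the problem, then the distributions we study, and then the existing approaches. Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm.

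### 2.1 Problem Formulation

Representations $x_1,x_2,\ldots$ are drawn independently from a law $P$ on $\mathbb R^D$ with mean $\mu$. The centroid is $\mu_t=\frac1t\sum_{i\le t}x_i$. The summary $S_t$ consists of the $\min(k,t)$ points among $x_1,\ldots,x_t$ nearest to $\mu_t$, with ties broken by arrival order.

**Reservoir strategies.** A strategy of capacity $m$ holds a set $\mathcal R_t$ of at most $m$ of the first $t$ points. Step $t$ is a *search* if $\mathcal R_t\not\subseteq\mathcal R_{t-1}\cup\{x_t\}$. The strategy *succeeds up to $n$* if, for every $t\le n$, it makes no search and $S_t\subseteq\mathcal R_t$. For $\delta\in(0,1)$ and $n\le\infty$, define

$$M(n,\delta)=\min\{m:\text{some strategy of capacity $m$ succeeds up to $n$ with probability}\ge1-\delta\}.$$

The resource counted is the number of sentences available for quotation. A strategy may know $P$, use randomness, and base its choices on all past vectors. Our algorithms use only the reservoir and a constant amount of additional state in fixed dimension.

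A strategy without searches must evict one of the $m+1$ *candidates* in $\mathcal R_{t-1}\cup\{x_t\}$ once its reservoir is full. It makes a *mistake at time $t$* if the evicted point belongs to $S_s$ for some $s\ge t$. If it makes no mistake by time $n$, it succeeds up to $n$.

### 2.2 Classes of Distributions

**Regular laws.** We call $P$ *regular* if it has a density $f(x)\le Ce^{-c|x|^2}$ that is continuous and positive at $\mu$. We write $\Sigma$ for its covariance and $\|z\|=|\Sigma^{-1/2}z|$. In the plane, we set

$$\kappa=2\pi f(\mu)\sqrt{\det\Sigma}.$$

**Spread laws.** Let $F(r)=\Pr(|x_1-\mu|\le r)$. For $d,L\ge1$, we call $P$ *$(d,L)$-spread* if there is a $\sigma>0$ such that:

- $P$ is $\sigma$-sub-Gaussian, meaning $\mathbb Ee^{\langle h,x_1-\mu\rangle}\le e^{\sigma^2|h|^2/2}$ for all $h$;
- $F^{1/d}$ is $(L/\sigma)$-Lipschitz on $\mathbb R$.

The parameter $d$ acts as an intrinsic dimension. A spread law need not have a density, or any mass near its mean. Every regular law is $(D,L)$-spread for some $L$, because $F'(r)\le Cr^{D-1}e^{-cr^2}$ and $F(r)\ge c\min(r,1)^D$.

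### 2.3 Baselines

**Brute force** stores every point and spends $O(tD)$ time at step $t$.

**CoverSumm** also stores every point, but consults them only during searches. Both methods are exact on every stream.

## 3 Index-Free Summarization (FarthestOut)

Our algorithm, FarthestOut, evicts the candidate farthest from the current centroid. To analyze it, we compare the changing order of distances to $\mu_t$ with the fixed order of the radii $\rho_i=|x_i-\mu|$.

Let $\rho_{j:t}$ be the $j$-th smallest of $\rho_1,\ldots,\rho_t$. For $t>m$, define the *gap* $g_t=\rho_{m+1:t}-\rho_{k:t}$. Call time $t$ *$\varepsilon$-stable* if, for all $i,j\le t$,

$$|x_i-\mu_t|\le|x_j-\mu_t|\quad\Longrightarrow\quad\rho_i\le\rho_j+2\varepsilon .$$

By the triangle inequality, $|\mu_t-\mu|\le\varepsilon$ is sufficient.

**Proposition 1 (Safe evictions).** *If $g_t>4\varepsilon$ and every $s\ge t$ is $\varepsilon$-stable, then FarthestOut makes no mistake at time $t$.*

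*Proof.* Some candidate has radius at least $\rho_{m+1:t}$, so the evicted point has radius at least $\rho_{m+1:t}-2\varepsilon$. Now consider the $k$ points of smallest radius at time $t$. A member of $S_s$ is either one of them or at least as close to $\mu_s$ as one of them. Its radius is therefore at most $\rho_{k:t}+2\varepsilon$. ∎

**Proposition 2 (Bounding the gap).** *Let $P$ be $(d,L)$-spread and let $m\ge2k$. Put*

$$\alpha=\frac14\max\Big\{\frac12-\frac1d,\,0\Big\},\qquad\varepsilon_t=\frac{\sigma}{2^{10}dL}\Big(\frac mt\Big)^{1/d+2\alpha}.$$

*Then, for $t,n>m$,*

$$\Pr(g_t\le4\varepsilon_t)\le2^{1-m}(m/t)^{\alpha m/2},\tag{1}$$

$$\Pr(g_t\le4\varepsilon_t\text{ for some }m<t\le n)\le(m+1)2^{1-m}\min\{\log n,\ 2/(\alpha m)\}.\tag{2}$$

The proof is in Appendix A.2.

**Outline.** The centroid perturbs distances by about $t^{-1/2}$. When $d>2$, the gap shrinks more slowly than this, and the probability of a mistake is summable over all time. The algorithm itself needs none of $\mu,\sigma,d,L$.

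> **Algorithm 1: FarthestOut.** When $x_t$ arrives:
> 1. Update $\mu_t$ and add $x_t$ to $\mathcal R$.
> 2. If $|\mathcal R|>m$, permanently discard the point of $\mathcal R$ farthest from $\mu_t$.
> 3. Return the $k$ points of $\mathcal R$ nearest to $\mu_t$.

Each update takes $O(mD)$ time in the worst case.

**Certified FarthestOut.** If errors are unacceptable, we append all points to an unindexed archive and add a triangle-inequality test of the kind CoverSumm uses. We maintain an anchor $c$ and a radius $r$ such that every point outside $\mathcal R$ is at distance at least $r$ from $c$. Initially $c=\mu_m$ and $r=\infty$. At each step $t>m$:

1. If $t=2^jm$ for an integer $j$, set $r\leftarrow r-|c-\mu_t|$ and then $c\leftarrow\mu_t$.
2. Evict a point $x$ as in Algorithm 1, and set $r\leftarrow\min(r,|x-c|)$.
3. If fewer than $k$ reservoir points are strictly within distance $r-|c-\mu_t|$ of $\mu_t$, make a search. The search loads the $m$ points nearest to $\mu_t$ and resets $r$ to the distance from $c$ to the remaining points.

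The invariant makes this variant exact on every stream.

### 3.1 Theoretical Analysis

We begin with the case relevant to text representations.

**Proposition 3 (No index above dimension two).** *Let $P$ be $(d,L)$-spread with $d>2$, and let $m\ge2k$. FarthestOut returns $S_t$ for every $t\ge1$ with probability at least*

$$1-C_dL^2\exp(-c_dm/L^2),$$

*where the positive constants depend only on $d$.*

The ambient dimension does not appear. The proof (Appendix A.3) controls the centroid separately in the direction of each sample, and so avoids bounding $|\mu_t-\mu|$. The next result, proved in Appendix A.4, gives a broad class for which $L$ is also independent of $D$.

**Proposition 4 (Noisy embeddings).** *Let $D\ge3$ and $x=\xi+\tau g$, where $\xi$ is any $\sigma_0$-sub-Gaussian vector and $g\sim N(0,I_D)$ is independent of $\xi$. The law of $x$ is $(5/2,L)$-spread with $L=C\sqrt{1+\sigma_0^2/\tau^2}$, where $C$ is absolute.*

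For these laws, capacity $\max\{2k,\,CL^2\log(2L/\delta)\}$ suffices forever. We now state our main result, which determines the best capacity among all strategies.

**Proposition 5 (Smallest reservoir).** *Let $P$ be regular. For fixed $k$ and $\delta$, as $n\to\infty$,*

$$M(n,\delta)=\begin{cases}\Theta(\sqrt n),&D=1,\\[2mm]\displaystyle(1+o(1))\,\frac{\log\log n}{\log(1+4/\kappa)},&D=2.\end{cases}$$

*For $D\ge3$, with constants depending only on $P$,*

$$M(\infty,\delta)=\Theta\big(k+\log(1/\delta)\big).$$

*FarthestOut attains all three bounds up to constant factors.*

The planar constant is attained by a second rule, MidpointOut, defined in Appendix A.5. It centres the reservoir at $(\mu+\mu_t)/2$, exploiting the fact that $\mu_s-(\mu+\mu_t)/2$ has covariance $\Sigma/(4t)$ for every $s\ge t$. This rule needs to know $\mu$. For a standard Gaussian stream with unknown mean, FarthestOut has the best possible constant.

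**Proposition 6 (Price of an unknown mean).** *Let $P=N(\mu,I_2)$, and fix $k$ and $\zeta\in(0,1)$.*

1. *If $m\ge(1+\zeta)\log_2\log n$, FarthestOut succeeds up to $n$ with probability tending to one.*
2. *Suppose $\mu\sim N(0,I_2)$ is hidden from the strategy. If $m\le(1-\zeta)\log_2\log n$, every strategy succeeds up to $n$ with probability tending to zero.*

Part 2 also applies, for each fixed $\mu$, to every translation-invariant strategy, since its success probability does not depend on $\mu$. Both propositions are proved in Appendices A.5 and A.6.

Finally, we count searches (proof in Appendix A.7).

**Proposition 7 (Number of searches).**

1. *Let $P$ be $(d,L)$-spread with $d>2$. If $m\ge2k$ and $m>32d/(d-2)$, then Certified FarthestOut makes a finite expected number of searches over the entire infinite stream.*
2. *Let $P$ be regular with $D=1$. There is a $c>0$ such that every strategy of capacity $m\le c\sqrt n$ that always has $S_t\subseteq\mathcal R_t$ makes $\Omega(n/m^2)$ expected searches by time $n$.*

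**Discussion.** Part 1 removes the dependence on $n$ from the search bound stated for CoverSumm, while keeping its exactness guarantee. Part 2 shows that some restriction on dimension is necessary. For uniform data on an interval, no exact algorithm combines an $O(k)$ reservoir with $O(\log n)$ searches. Thus Propositions 5 and 6 of Chowdhury et al. (2024), read with constants independent of $n$, cannot both hold when $D=1$.

## 4 Evaluation

We evaluate the bounds analytically on several distributions. We report no experiments.

| Law | Smallest reservoir, for fixed $k,\delta$ |
|---|---|
| Uniform on an interval | $\Theta(\sqrt n)$ |
| Uniform on a known square ($\kappa=\pi/6$) | $\sim\log\log n/\log(1+24/\pi)$ |
| Any known nondegenerate planar Gaussian ($\kappa=1$) | $\sim\log_5\log n$ |
| $N(\mu,I_2)$ with unknown $\mu$ | $\sim\log_2\log n$ |
| Uniform on a cube, or a finite mixture of nondegenerate Gaussians, $D\ge3$ | $O(1)$ |

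The last row covers the uniform and multimodal synthetic streams of Chowdhury et al. (2024).

**Normalized embeddings.** Suppose $P$ has a bounded density on the unit sphere, $\mu\ne0$, and the density is continuous and positive at $\mu/|\mu|$. Let $v=1-\langle x,\mu/|\mu|\rangle$. Its density is $O(v^{(D-3)/2})$, and its distribution function is $\Omega(v^{(D-1)/2})$ on $[0,2]$. Since $|x-\mu|^2=(1-|\mu|)^2+2|\mu|v$, the law is spread with $d=(D-1)/2$. Proposition 3 therefore applies for $D\ge6$ without added noise.

**Limitations.** The probabilistic guarantees assume independent, identically distributed reviews. They do not cover drift or deletions. Spread laws have no atoms, so exactly repeated sentences are excluded. The value of $L$ for real review embeddings remains to be measured.

## 5 Conclusion

We determined how many sentences an exact incremental centroid summarizer must retain. Dimension two is critical: the requirement is $\sqrt n$ on the line, $\log\log n$ in the plane, and constant in higher dimensions. Discarding the farthest sentence is optimal in order in every case. A natural next question is how much drift a summarizer can tolerate before an archive becomes necessary.

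## A Theoretical Proofs

### A.1 Standard Inequalities

**Theorem 1 (Maximal inequalities).** *A real random walk $Y_t$ with independent, centred, $\sigma$-sub-Gaussian steps satisfies*

$$\Pr\Big(\max_{t\le T}|Y_t|>a\Big)\le2e^{-a^2/(2\sigma^2T)}.$$

*If $P$ is $\sigma$-sub-Gaussian, $u<u'\le\infty$, and $\mu_\infty=\mu$, then*

$$\Pr\Big(\sup_{u\le s\le u'}|\mu_s-\mu_{u'}|>a\Big)\le2D\exp\Big(-\frac{a^2}{2D\sigma^2(1/u-1/u')}\Big).\tag{3}$$

Both follow from Doob's inequality. For (3), each coordinate of $\mu_s-\mu_{u'}$ is a reverse martingale, and the squared coefficients of the $x_j$ in $\mu_u-\mu_{u'}$ sum to $1/u-1/u'$.

**Theorem 2 (Berry–Esseen; Bentkus, 2003).** *Let $y_1,\ldots,y_T\in\mathbb R^D$ be i.i.d. with mean zero and identity covariance. On every convex set, the law of $T^{-1/2}\sum_jy_j$ differs from $N(0,I_D)$ by at most $C_D\,\mathbb E|y_1|^3/\sqrt T$.*

### A.2 Proof of Proposition 2

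Since $F$ is continuous, the variables $F(\rho_i)$ are independent and uniform. Let $U=F(\rho_{m+1:t})$ and $V=F(\rho_{k:t})/U$. Then $V$ is distributed as the $k$-th smallest of $m$ uniform variables. With $\beta=(m/t)^\alpha/16$,

$$\Pr\Big(U\le\frac{\beta m}t\Big)\le\binom t{m+1}\Big(\frac{\beta m}t\Big)^{m+1}\le(e\beta)^{m+1},\qquad\Pr(V\ge1-\beta)\le2^m\beta^{m-k+1}.$$

Each bound is at most $(4\beta)^{m/2}=2^{-m}(m/t)^{\alpha m/2}$. Outside these two events,

$$\frac L\sigma g_t\ge U^{1/d}(1-V^{1/d})>\frac{\beta^2}d\Big(\frac mt\Big)^{1/d}=\frac L\sigma\,4\varepsilon_t .$$

This proves (1).

Because $\varepsilon_t$ decreases, at the first $t>m$ with $g_t\le4\varepsilon_t$ the radius $\rho_t$ must be among the $m+1$ smallest. As in the classical theory of records, this has probability $(m+1)/t$ and is independent of the order statistics at time $t$. Multiply (1) by $(m+1)/t$, sum over $t$, and compare with an integral to obtain (2). ∎

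### A.3 Proof of Proposition 3

For $i\le t$, define

$$Y_{i,t}=\Big\langle\frac{x_i-\mu}{\rho_i},\ \sum_{j\le t,\,j\ne i}(x_j-\mu)\Big\rangle .$$

Expanding the square gives

$$|x_i-\mu_t|^2=\frac{t-2}t\Big(\rho_i^2-\frac{2\rho_iY_{i,t}}{t-2}\Big)+|\mu_t-\mu|^2 .$$

Suppose $|Y_{i,t}|\le(t-2)\varepsilon$ for every $i\le t$. Then $|x_i-\mu_t|\le|x_j-\mu_t|$ implies $\rho_i^2-\rho_j^2\le2\varepsilon(\rho_i+\rho_j)$, so $t$ is $\varepsilon$-stable.

Given $x_i$, the sequence $Y_{i,t}$ is a sub-Gaussian random walk. Fix $T=2^jm$. By Theorem 1 and a union bound over $i\le2T$, the probability that some $t\in(T,2T]$ is not $\varepsilon_{2T}$-stable is at most

$$4T\exp\Big(-\frac{T\varepsilon_{2T}^2}{16\sigma^2}\Big)\le4m\,2^j\exp\Big(-c_d\frac m{L^2}2^{4\alpha j}\Big).$$

Here we used $1/d+2\alpha=1/2-2\alpha$.

We may assume $c_dm\ge L^2$, since otherwise the proposition is trivial. As $\alpha>0$, the sum over $j\ge0$ is at most

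$$C_d\,m\,e^{-c_dm/L^2}\le C_d'L^2e^{-c_dm/(2L^2)}.$$

By (2), all gaps satisfy $g_t>4\varepsilon_t$ except with probability $C_d2^{-m}$. Outside these events, every $s\ge t$ is $\varepsilon_t$-stable, and Proposition 1 applies at every $t>m$. ∎

### A.4 Proof of Proposition 4

Rescale so that $\tau=1$. The law is $\sqrt{1+\sigma_0^2}$-sub-Gaussian, so it suffices to show $F'\le CF^{3/5}$.

Fix $w\in\mathbb R^D$, and let $\rho=|w+g|$ have distribution function $F_w$. Apply the divergence theorem to the Gaussian density times the unit radial field centred at $-w$. This gives

$$F_w'(r)=\mathbb E\big[\mathbf 1\{\rho\le r\}\,N/\rho\big],\qquad N=D-1-|g|^2-\langle g,w\rangle .$$

Gaussian moment bounds give $(\mathbb E|N|^{40})^{1/40}\le C(\sqrt D+|w|)$.

We bound $\mathbb E\rho^{-8/3}$ in two ways. First, translating a centred ball does not increase its Gaussian measure (Anderson, 1955). Hence

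$$\mathbb E\rho^{-8/3}\le\mathbb E|g|^{-8/3}=2^{-4/3}\,\frac{\Gamma(D/2-4/3)}{\Gamma(D/2)}\le CD^{-4/3}.$$

Second, for $w\ne0$, project onto a three-dimensional subspace containing $w$. This gives

$$\mathbb E\rho^{-8/3}\le(2/|w|)^{8/3}+e^{-|w|^2/8}\int_{z\in\mathbb R^3,\ |z|\le|w|/2}|z|^{-8/3}\,dz\le C|w|^{-8/3}.$$

Together these yield $(\mathbb E\rho^{-8/3})^{3/8}\le C/(\sqrt D+|w|)$.

Since $\frac35+\frac1{40}+\frac38=1$, Hölder's inequality gives $F_w'\le CF_w^{3/5}$, uniformly in $w$ and $D$. Average over $w=\xi-\mu$ and apply Jensen's inequality. ∎

### A.5 Upper Bounds in Propositions 5 and 6

The case $D\ge3$ follows from Proposition 3.

For $D\le2$, take $d=D$, so that $\alpha=0$. By (3), except with probability $4\exp(-cT(m/T)^{2/D})$, we have $|\mu_s-\mu|\le\varepsilon_{2T}$ for all $s\ge T$. Sum over $T=2^jm<n$ and use Propositions 1 and 2. For $n>m\ge2k$, we obtain

$$\Pr(\text{FarthestOut makes a mistake by time }n)\le\begin{cases}Ce^{-cm^2/n},&D=1,\\Ce^{-cm}\log n,&D=2.\end{cases}\tag{4}$$

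For the first bound we may assume $m^2\ge n$, since it is otherwise trivial. This proves all the claimed orders of growth. It remains to obtain the two planar constants.

**Phases.** Translate so that $\mu=0$. Set $\theta=1$ for FarthestOut on the standard Gaussian, and $\theta=4/\kappa$ for MidpointOut on a regular law. Fix $\varepsilon=1/q$, where $q$ is a large integer. Below, constants in $O(\cdot)$ depend only on $P$, while $C_\varepsilon$ may also depend on $k$ and $\varepsilon$. We take $m$ large in terms of all three.

Divide the times from $m^2$ onward into phases $[T,T')$, where $T'=\lceil T/(1-\varepsilon^2)\rceil$. We will show that

$$\Pr(\text{a mistake is made in a given phase})\le C_\varepsilon(1+\theta)^{-m}e^{O(\varepsilon m)}.\tag{5}$$

This suffices. At most $C_\varepsilon\log n$ phases begin by time $n$. Both algorithms run FarthestOut before time $m^2$, where mistakes have probability $o(1)$ by (4). If $m\ge(1+\zeta)\log\log n/\log(1+\theta)$ and $\varepsilon$ is small in terms of $\zeta$ and $P$, the total tends to zero.

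**Discretizing time.** Fix a phase and put $\ell=\sqrt{2m/T}$. Note that $\ell\le\sqrt{2/m}\to0$. The *checkpoints* are the times $\lceil T/(1-a\varepsilon^2)\rceil$ for integers $0\le a<q^2$. If $u$ is the last checkpoint at or before $s\ge T$, then $1/u-1/s\le\varepsilon^2/T$.

Call an event *negligible* if its probability is at most $C_\varepsilon(1+\theta)^{-m}$. For a large enough $K=K(P)$, the following hold outside a negligible event:

- $|\mu_s|\le K\ell$ for all $s\ge T$;
- $|\mu_s-\mu_u|\le K\varepsilon\ell$ for all $s$ and $u$ as above;
- at least $k$ of $x_1,\ldots,x_T$ have norm at most $K\ell$.

The first two follow from (3). The third is a lower-tail bound for a binomial variable with mean $(2\pi f(0)K^2+o(1))m$. We assume all three from now on. They imply that every member of $S_s$, for $s\ge T$, has norm at most $3K\ell$.

**An exponential moment.** Rescale by setting $z_j=\Sigma^{-1/2}x_j/\ell$ and $W_s=\Sigma^{-1/2}\mu_s/\ell$. Fix a checkpoint $u=\lambda T$, a unit vector $v$, and $\omega\in\{1,\frac12\}$. Then

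$$Z=\langle v,W_u-\omega W_T\rangle\quad\text{has variance}\quad\frac Q{2m},\qquad Q=\omega^2+\frac{1-2\omega}\lambda .$$

Let $A$ and $H$ be discs of radii $r$ and $\beta$ within distance $O(1)$ of the origin. Define

$$N_A=\#\{j\le T':z_j\in A\},\qquad N_H=\#\{j\le u:z_j\in H\}.$$

For $0\le b=O(1)$, we claim that

$$\mathbb E\big[(1+\theta)^{N_A}\varepsilon^{N_H}e^{2mbZ}\big]\le\exp\Big(m\big[b^2Q+\kappa\theta r^2-\kappa(1-\varepsilon)\lambda\beta^2+O(\varepsilon)\big]\Big).\tag{6}$$

To see this, write $2mbZ=\sum_j\langle h_j,x_j\rangle$, where $|h_j|=O(\ell)$. As $h\to0$, we have $\log\mathbb Ee^{\langle h,x\rangle}=(1+o(1))h^\top\Sigma h/2$. Hence $\mathbb Ee^{2mbZ}=e^{mb^2Q+o(m)}$.

Under the measure tilted by $e^{2mbZ}$, the $z_j$ remain independent. Each has density $(1+o(1))\kappa m/(\pi T)$ on $A\cup H$. The factor contributed by $z_j$ to $(1+\theta)^{N_A}\varepsilon^{N_H}$ is at most

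$$1+\theta\,\mathbf 1\{j\le T',\,z_j\in A\}-(1-\varepsilon)\,\mathbf 1\{j\le u,\,z_j\in H\}.$$

Take expectations, use $1+y\le e^y$, and multiply over $j$. Since $T'/T=1+O(\varepsilon)$ and $\lambda\le2/\varepsilon^2$, this proves (6).

**Discretizing a mistake.** Suppose a point with rescaled position $z$ is evicted at $t\in[T,T')$ and belongs to $S_s$, where $s\ge t$. Let $u$ be the last checkpoint at or before $s$. Round $W_T$ and $W_u$ to points $p$ and $y$ of a fixed finite $\varepsilon$-net. Then $|W_t-p|$ and $|W_s-y|$ are at most $K'\varepsilon$, for some $K'=K'(P)\ge1$.

In each of the two arguments below, the parameters take at most $C_\varepsilon$ values. It therefore suffices to bound the probability for fixed parameters.

**FarthestOut on the standard Gaussian.** Here $\kappa=\theta=1$. Let $\beta$ be the largest multiple of $\varepsilon$ not exceeding $\max(|z-W_s|-K'\varepsilon,0)$. Let $H$ be the open disc of radius $\beta$ about $y$. Every point of $H$ is closer to $W_s$ than $z$ is, so $N_H<k$.

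All candidates at time $t$ lie within $|z-W_t|$ of $W_t$. Hence $N_A\ge m$, where $A$ is the closed disc about $p$ of radius $r=|y-p|+\beta+5K'\varepsilon$.

Take $\omega=1$, and take $v$ in the direction of $y-p$ (arbitrary if $y=p$). Then $Z\ge r-\beta-O(\varepsilon)$. By Markov's inequality and (6) with $b=r$, these three events hold together with probability at most

$$2^{-m}\varepsilon^{-k}\exp\Big(m\Big[2r\beta-\frac{r^2}\lambda-(1-\varepsilon)\lambda\beta^2+O(\varepsilon)\Big]\Big).$$

By the AM–GM inequality, the bracket is at most $O(\varepsilon)$. This proves (5) for FarthestOut.

**MidpointOut.** During the phase, call a candidate $x$ *exposed* if $|x-\mu|\le3K\ell$ and $x$ lies on the boundary of an open Euclidean disc of radius $\varepsilon\ell$ containing fewer than $k$ candidates. MidpointOut evicts the unexposed candidate maximizing $\|x-(\mu+\mu_t)/2\|$. If all candidates are exposed, it evicts any one.

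*Few candidates are exposed.* In this step, measure Euclidean lengths in units of $\ell$. Fix $h\in(0,\varepsilon/2)$ and a finite $h$-net $\mathcal G$ of the disc of radius $3K+1$ about the origin. For $I\subseteq\mathcal G$, let $O_I$ be the union of the open discs of radius $\varepsilon-h$ about the points of $I$. Let $O_I^+$ be the corresponding union of closed discs of radius $\varepsilon+h$.

Shrinking each Voronoi cell of $I$ towards its site gives a special case of an inequality of Kneser (1951):

$$\operatorname{area}(O_I^+)\le\Big(\frac{\varepsilon+h}{\varepsilon-h}\Big)^2\operatorname{area}(O_I).$$

So $O_I^+\setminus O_I$ has area $O(h/\varepsilon)$. The number of the first $T'$ samples in this set is binomial with mean $O(mh/\varepsilon)$. It exceeds $\varepsilon m/2$ with probability at most $(O(h/\varepsilon^2))^{\varepsilon m/2}$. Choose $h$ small in terms of $\varepsilon$ and $P$. Then, outside a negligible event, no $I\subseteq\mathcal G$ has such an excess.

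At any time in the phase, form $I$ by rounding to $\mathcal G$ the centres of the discs that witness exposure. Every exposed candidate lies in $O_I^+$. Each disc of $O_I$ lies inside a witnessing disc, and so contains fewer than $k$ candidates. At most $k|\mathcal G|+\varepsilon m/2\le\varepsilon m$ candidates are therefore exposed.

*Mistakes are unlikely.* Suppose the evicted point $x$ belongs to $S_s$. It is unexposed and has norm at most $3K\ell$. The open disc centred at $\mu_s$ with $x$ on its boundary contains fewer than $k$ of the first $s$ samples. Its radius must be less than $\varepsilon\ell$, or it would contain a disc witnessing exposure. Thus $|z-W_s|=O(\varepsilon)$.

At least $(1-\varepsilon)m$ candidates are unexposed, and they all lie within $|z-W_t/2|$ of $W_t/2$. Hence $N_A\ge(1-\varepsilon)m$ for a disc $A$ about $p/2$ of radius $r=|y-p/2|+O(\varepsilon)$.

Take $\omega=\frac12$ and $v$ in the direction of $y-p/2$. Then $Q=\frac14$ and $Z\ge r-O(\varepsilon)$. Apply Markov's inequality and (6) with $H$ empty, $b=4r$, and $\kappa\theta=4$. The probability is at most

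$$(1+\theta)^{-(1-\varepsilon)m}\exp\big(m[-8r^2+4r^2+4r^2+O(\varepsilon)]\big).$$

This proves (5) for MidpointOut. ∎

### A.6 Lower Bounds in Propositions 5 and 6

Every summary contains the nearest point to the centroid, so it suffices to make the strategy lose that point. For a law with a density, this point is almost surely unique when $t\ge3$.

#### The line

Take $\mu=0$ and fix $\eta\in(0,1/5)$.

**Step 1: some sample is close to the centroid.** We claim that there is a $K$ such that, for all large $t$,

$$\Pr\Big(\min_{i\le t}|x_i-\mu_t|>K/t\Big)\le\eta .$$

Let $J=[-2a/\sqrt t,\,2a/\sqrt t]$, where $a$ is a large constant. With probability at least $1-\eta/2$, we have $|\mu_t|\le a/\sqrt t$ and the number of samples in $J$ lies between $c_1a\sqrt t$ and $c_2a\sqrt t$. In that case

$$z=\frac1t\sum_{i\le t:\,x_i\notin J}x_i$$

is within $2c_2a^2/t$ of $\mu_t$. In particular, $|z|\le1.5a/\sqrt t$.

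Condition on which samples fall in $J$ and on the values of all the others. This fixes $z$ and the count. The samples in $J$ remain independent, with density at least $c_3\sqrt t/a$ on $J$. When $z$ and the count satisfy the bounds above, the probability that no sample is within $K'/t$ of $z$ is at most $e^{-2c_1c_3K'}$. Taking $K'$ large proves the claim.

**Step 2: many old samples become nearest.** Let $T$ be large and $1\le B\le\eta T$. Call $t\in(T,T+B]$ *good* if the nearest point to $\mu_t$ is within $K/t$ of it and arrived by time $T$. By exchangeability, the index of the nearest point is uniform on $\{1,\ldots,t\}$. Each time is therefore good with probability at least $1-2\eta$. By Markov's inequality, at least $B/2$ times are good with probability at least $1-4\eta$.

If good times $s<t$ have the same nearest point, then $|\mu_t-\mu_s|\le2K/T$. Given $x_1,\ldots,x_s$, this confines $x_{s+1}+\cdots+x_t$ to an interval of length at most $8K$. By Theorem 2, its probability is at most $C/\sqrt{t-s}$.

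Consequently, with probability at least $1-\eta$, at most $CB^{3/2}/\eta$ ordered pairs of good times share a nearest point, including pairs with $s=t$. The Cauchy–Schwarz inequality now gives

$$\Pr\big(\text{at least }c_\eta\sqrt B\text{ of }x_1,\ldots,x_T\text{ are nearest at some time in }(T,T+B]\big)\ge1-5\eta.\tag{7}$$

If $m<c_\eta\sqrt B$, one of these points is missing from $\mathcal R_T$. Taking $T=\lfloor n/2\rfloor$, $B=\lfloor\eta T\rfloor$, and $5\eta<1-\delta$ gives $M(n,\delta)=\Omega(\sqrt n)$.

#### The plane

We treat two cases together:

- **Case I:** $P$ is a known regular law, and $\theta=4/\kappa$.
- **Case II:** $P=N(\mu,I_2)$ with hidden $\mu\sim N(0,I_2)$, and $\theta=\kappa=1$.

It suffices to consider $m=\lfloor(1-\zeta)\log\log n/\log(1+\theta)\rfloor$. Put

$$\Lambda=\frac m{1+\theta},\qquad r=\sqrt{2\Lambda/\kappa},\qquad\eta=m^{-2}.$$

Let $\mathcal F_t$ be generated by $x_1,\ldots,x_t$ and the strategy's random bits.

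**Step 1: rounds.** Let $T_j=\lceil\sqrt n\rceil\lceil\log n\rceil^{2j}$. Round $j\ge1$ is the interval $(mT_{j-1},mT_j]$. The number $J$ of rounds ending by time $n$ satisfies $(\log n)^{1-o(1)}\le J\le\log n$.

Fix a round, and write $T=T_j$ and $t_0=mT_{j-1}$. Define the ellipses

$$E=\{x:\|x-\mu\|\le r/\sqrt T\},\qquad E^+=\{x:\|x-\mu\|\le(r+1)/\sqrt T\}.$$

Let $G$ be the event that the first $t_0$ points avoid $E^+$, that $\|\sum_{i\le t_0}(x_i-\mu)\|\le\sqrt T$, and that $|\mu|\le\log n$. Since $t_0/T\le m/\log^2n$, a union bound and Chebyshev's inequality give $\Pr(G^c)=O(m^2/\log^2n)$.

**Step 2: too many points gather near the centroid.** Let $A\in\mathcal F_T$ be the event that both of the following hold:

- Some $m+1$ of the first $T$ points satisfy $\|x-\mu_T\|\le(r+m^{1/4})/\sqrt T$. Each of them is at Euclidean distance more than $3\eta/\sqrt T$ from all the other $T-1$ points.
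- In Case I, $\|\mu_T-\mu\|\le m^{1/4}/\sqrt T$. In Case II, $|\mu_T|\le2\log n$.

Condition on $\mu$ and $\mathcal F_{t_0}$, and suppose $G$ holds. Both $E$ and $E^+$ have mass $(1+o(1))\Lambda/T$. Thus, with probability

$$e^{-\Lambda+o(m)}\frac{\Lambda^{m+1}}{(m+1)!},\tag{8}$$

exactly $m+1$ arrivals in $(t_0,T]$ fall in $E$ and the rest avoid $E^+$.

Given this event, the inner points are independent with density $O(T)$. They satisfy the separation requirement with probability $1-O(m^2\eta^2)$. The outer points are independent, with bounded variance and mean $\mu+O((m/T)^{3/2})$. By Chebyshev's inequality, $\|\mu_T-\mu\|\le m^{1/4}/\sqrt T$ with probability $1-o(1)$. Hence (8) is also a lower bound for the conditional probability of $A$.

**Step 3: the centroid visits a discarded point.** Condition on $\mathcal F_T$ and suppose $A$ holds. One of the $m+1$ points, say $x^*$, is missing from $\mathcal R_T$. Let $B$ be the Euclidean disc of radius $3\eta/\sqrt T$ about $x^*$. The strategy fails if, for some $s>T$,

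$$\text{no arrival in }(T,s]\text{ lies in }B\qquad\text{and}\qquad|\mu_s-x^*|\le\eta/\sqrt T.\tag{9}$$

We show that (9) has probability at least $e^{-\theta\Lambda-o(m)}$ for a suitable $s\le mT$.

*Case I.* Take $s=2T$. The arrivals avoid $B$ with probability $1-O(\eta^2)$. Given that they do, they are i.i.d. with mean $\mu'=\mu+o(1/T)$, covariance $\Sigma+o(1)$, and bounded third moments. With $\xi=T^{-1/2}\sum_{T<j\le2T}(x_j-\mu')$, we have

$$\mu_{2T}=\frac{\mu_T+\mu'}2+\frac\xi{2\sqrt T}.$$

The second condition in (9) asks $\xi$ to lie in a disc of radius $2\eta$ whose centre has $\|\cdot\|$-norm at most $2r+4m^{1/4}$. Under the centred Gaussian with the covariance of $\xi$, this disc has mass at least $e^{-2r^2-o(m)}=e^{-\theta\Lambda-o(m)}$. The error in Theorem 2 is $O(n^{-1/4})$, which is of smaller order because $m=O(\log\log n)$.

*Case II.* Take $s=mT$. The posterior law of $\mu$ is $N\big(\frac T{T+1}\mu_T,\frac1{T+1}I_2\big)$. So $\mu_s$ is Gaussian, with mean within $2(\log n)/T$ of $\mu_T$ and covariance $(1+o(1))I_2/T$. The second condition in (9) has probability at least $e^{-r^2/2-o(m)}=e^{-\theta\Lambda-o(m)}$.

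Let $\bar x$ be the mean of the arrivals in $(T,s]$. Each residual $x_j-\bar x$ is independent of $(\mathcal F_T,\bar x)$ and has density at most $1/\pi$. Given $\mu_s$, some arrival therefore lies in $B$ with probability $O(m\eta^2)=o(1)$.

**Step 4: combining the rounds.** Multiply (8) by $e^{-\theta\Lambda-o(m)}$. Since $(1+\theta)\Lambda=m$, Stirling's formula shows that the product is

$$p=(1+\theta)^{-m}e^{-o(m)}\ge(\log n)^{-1+\zeta-o(1)}.$$

Whenever $\Pr(G\mid\mathcal F_{t_0})\ge\frac12$, the strategy fails in this round with conditional probability at least $p/2$. This requirement is violated with probability at most $2\Pr(G^c)$. The overall success probability is therefore at most

$$(1-p/2)^J+O(Jm^2/\log^2n)\longrightarrow0 .$$

#### Higher dimensions

Clearly $m\ge k$ is necessary. We show that every strategy fails with probability at least $e^{-Cm}$, which forces $m=\Omega(\log(1/\delta))$.

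Take $\mu=0$, and choose $r$ so that $f$ is bounded below by a positive constant on the ball of radius $r$. Put $N=m+1$ and $h=r/(10N^2)$. Independent uniform points in the ball of radius $r/10$, $N$ in number, are $h$-separated with probability at least $\frac12$. So, with probability at least $e^{-CN}$, the first $N$ samples lie in this ball and are $h$-separated. The reservoir $\mathcal R_N$ omits one of them, say $x^*$.

Put $y=(3x^*-\mu_N)/2$, so that $|y|\le r/5$, and fix $v$ with $|v|=r/2$. Suppose the next $N$ samples are $y+v+u_j$ and the following $N$ are $y-v-u_j'$, where $|u_j|,|u'_j|\le r/10$. These samples have norms in $[r/5,4r/5]$, and

$$\mu_{3N}=x^*+(\bar u-\bar u')/3,$$

where bars denote averages. If $|\bar u-\bar u'|\le h$, then $x^*$ is the unique nearest point.

For independent uniform $u_j,u'_j$, the two averages are i.i.d. Partition their range into $O(N^{2D})$ cells of diameter at most $h$. By Cauchy–Schwarz, they fall in the same cell with probability $\Omega(N^{-2D})$. The true joint density of these $2N$ samples is at least $e^{-CN}$ times the uniform one, which completes the proof. ∎

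### A.7 Proof of Proposition 7

**Part 1.** Let $h_t=\sup_{s\ge t/2}|\mu_s-\mu|$. Call $t>m$ *bad* if $g_t\le4\varepsilon_t$ or $h_t>\varepsilon_t/10$. Let $t^*$ be the last bad time, or $m$ if there is none. The assumption on $m$ gives $\alpha m/2>2$. By (1) and (3),

$$\mathbb Et^*\le m+\sum_{t>m}t\Pr(t\text{ is bad})<\infty .$$

It suffices to show that at most one search occurs after $t^*$.

Suppose instead that consecutive searches occur at times $t^*<t_0<s$. At the test in step $s$, each point outside the reservoir was either left out by the search at $t_0$ or evicted later. Let $t\in[t_0,s]$ be the time this happened for a point that determines the current value of $r$. That point was at least as far from $\mu_t$ as $m$ others, so its radius is at least $\rho_{m+1:t}-2h_t$.

Every anchor used from time $t$ onward is within $h_t$ of $\mu$. Number the later anchor moves $i=0,1,\ldots$. Move $i$ occurs at a time $T\ge2^it$ and has length at most $2h_T\le2^{-i/4}\varepsilon_t/5$. These lengths sum to less than $1.3\varepsilon_t$. Hence

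$$r-|c-\mu_s|\ \ge\ \rho_{m+1:t}-5h_t-1.3\varepsilon_t\ \ge\ \rho_{m+1:t}-2\varepsilon_t .$$

The proof of Proposition 1 applies to every point removed since $t_0$, including those left out by that search. So the reservoir contains $S_s$, and its $k$-th smallest distance to $\mu_s$ is at most $\rho_{k:t}+h_t$. Since $g_t>4\varepsilon_t$, the test passes. This contradicts the search at time $s$.

**Part 2.** Apply (7) with $\eta=1/10$ and $B=\lceil(m+1)^2/c_\eta^2\rceil$. For $m\le c\sqrt n$, the interval $(n/2,n]$ contains $\Omega(n/m^2)$ disjoint blocks of this length. Each block forces a search with probability at least $\frac12$. ∎

## B Additional Related Work

**Buffers and refills.** Keeping more than $k$ candidates is an established idea. Song & Roussopoulos (2001) use extra neighbours and the triangle inequality to postpone recomputation for a moving query. Yi et al. (2003) analyze how an enlarged top-$k$ view reduces refills from a database. FarthestOut is a geometric analogue of the window that Munro & Paterson (1980) keep around a running median. Our contribution is to determine the capacity required when the query is the mean of the stream itself.

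**Medoids and streaming geometry.** For $k=1$, the summary is the medoid under squared Euclidean distance. Newling & Fleuret (2017) and Bagaria et al. (2018) accelerate medoid computation when the whole dataset is available. Charikar & Waingarten (2022) study approximate medoid costs in worst-case streams. Halldórsson et al. (2025) measure memory by the number of retained input points, as we do, for approximate farthest-neighbour problems. These works do not address exact summaries at every time step.
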